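# Playing Against Opponents With a Fixed Number of Memory States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider games on finite graphs in which a fully informed system player must defeat every deterministic strategy of a partially informed environment player with $k$ memory states. The system player sees the play, but not the environment's memory. Raju, Ehlers and Topcu showed that deciding whether the system player wins is PSPACE-complete for $k=1$ and PSPACE-hard for larger $k$. We determine the complexity for every fixed $k\ge2$ under reachability, safety and parity objectives: the problem is NEXPTIME-complete for $k=2$ and EXPSPACE-complete for $k\ge3$.

The jump has an algebraic cause. Fix $k\ge2$ and a group $H$ of permutations of the memory states. Suppose that each observation either resets the memory or permutes it by an element of $H$. Then the problem is NEXPTIME-complete if $H$ is nilpotent, and EXPSPACE-complete otherwise. The same criterion decides whether the system player needs exponentially or doubly exponentially many memory states in the worst case.

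## 1 Introduction

In reactive synthesis, a controller is obtained as a winning strategy in a game between a system and its environment. Many reasonable specifications have no controller, because the game allows an environment that knows everything and uses this knowledge to obstruct the system.

Raju, Ehlers and Topcu [11] weaken the environment without assuming anything about its goals. Their environment player $P$ observes only part of the state and has only $k$ memory states. The system player $F$ has full information about the play, but does not know which strategy it faces. It has to learn about that strategy while playing, and an experiment may lose the game.

They prove that deciding whether $F$ wins is PSPACE-complete for a memoryless opponent and PSPACE-hard for an opponent with limited memory. Their introduction mentions a PSPACE upper bound for unary $k$, but no proof is given, and their conclusion leaves PSPACE-completeness open.

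This paper settles the complexity for each fixed memory size. It also shows that the complexity depends on which memory updates the opponent can perform.

### Results, outline and related work.

Let $\mathrm{WIN}_F(k)$ be the problem of deciding whether $F$ wins a given game against all $k$-memory strategies. For a group $H$ of permutations of the $k$ memory states, let $\mathrm{WIN}_F(H)$ be the same problem for opponents whose memory updates are resets or elements of $H$. For example, a cyclic group of rotations models a resettable modular counter.

**Theorem 1.** *Fix $k\ge2$. The following hold for each of reachability, safety and parity objectives.*

1. *$\mathrm{WIN}_F(k)$ is NEXPTIME-complete if $k=2$, and EXPSPACE-complete if $k\ge3$.*
2. *For every fixed permutation group $H$ on the $k$ memory states, $\mathrm{WIN}_F(H)$ is NEXPTIME-complete if $H$ is nilpotent, and EXPSPACE-complete otherwise.*

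Since PSPACE $\neq$ EXPSPACE, there is no polynomial-space algorithm even for three memory states. Table 1 compares the bounds.

**Table 1.** The complexity of $\mathrm{WIN}_F$.

| Memory of player $P$ | Bound in [11] | This paper |
|---|---|---|
| $k=1$ | PSPACE-complete | |
| $k=2$ | PSPACE-hard | NEXPTIME-complete |
| fixed $k\ge3$ | PSPACE-hard | EXPSPACE-complete |
| resets and a fixed nilpotent group, $k\ge2$ | | NEXPTIME-complete |
| resets and a fixed non-nilpotent group | | EXPSPACE-complete |

We now sketch the proofs. A winning strategy for $F$ forms a tree that branches only when $F$ learns something, so it has at most exponentially many leaves. The complexity depends on the length of the stretches between branchings. For nilpotent groups, exponential length suffices (Section 3). This covers $k=2$, where every update is a reset, the identity or a swap.

For the lower bounds, $F$ spells out a computation and $P$ may object to it. The arena is too small to judge an objection. Instead, it audits the opponent: it reads the table of $P$'s strategy and checks that the table belongs to a family of correct verifiers. Player $P$ has no spare memory with which to behave differently during the audit. Since $F$ does not know which verifier it faces, it must satisfy all of them.

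For a non-nilpotent group, nested commutators let $F$ change the memory of one verifier while leaving all others unchanged. The memories of the possible opponents then serve as an exponentially long tape (Section 4). Section 5 derives bounds on the memory of $F$.

**Related work.** Kupferman, Lustig, Vardi and Yannakakis [9] studied synthesis against transducers with a bounded number of states. They gave an NP lower bound and a doubly exponential time upper bound in that number. Raju, Ehlers and Topcu [12] raised the lower bound to PSPACE.

Asta and Avni [1] proved NP-completeness when the opponent follows one of an explicit list of memoryless strategies. Lemmas 2 and 8 adapt their tree argument and their recursive algorithm. Lemma 7 is a succinct version of their reduction with one opponent per clause. In our setting the opponents have hidden memory, and a reduction cannot choose which opponents are allowed.

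The audit uses ideas from checking experiments for finite-state machines [10], and Lemma 6 follows Kozen's encoding of computations by intersections of automata [8]. Delb et al. [6] prove EXPSPACE-hardness of intersection non-emptiness for exponentially many automata described by Boolean parameters. We need such automata to have a prescribed constant number of states and prescribed updates.

Bulatov et al. [5] found a threshold between two and three points for subpower membership in full transformation semigroups. Their two-point algorithm, like Lemma 3, considers the last constant factor of a product. The bound on word maps of nilpotent groups is classical [7]. Computing conjunctions in non-nilpotent groups goes back to Barrington [3] and to Barrington, Straubing and Thérien [4].

## 2 Definitions

### Arenas.

We use the model of [11]. An *arena* $A=\langle V,\Sigma_P,\Sigma_F,\Delta,v_0\rangle$ consists of

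- a finite state set $V=V^{public}\times V^{private}$;
- finite action sets $\Sigma_P$ and $\Sigma_F$;
- a transition function $\Delta:V\times\Sigma_P\times\Sigma_F\to V$, given as a table;
- an initial state $v_0$.

We write $O=V^{public}$. The public component $o(v)\in O$ of a state $v$ is its *observation*.

### Strategies.

Let $M=\{0,\dots,k-1\}$. A *$k$-memory strategy* for $P$ is a map $S:O\times M\to\Sigma_P\times M$. The initial memory is $0$. For each observation $u$, the second component of $S(u,\cdot)$ is a map $M\to M$, called the *update* at $u$. A constant update is a *reset*.

Let $H\le\mathrm{Sym}(M)$. An *$H$-strategy* is a $k$-memory strategy in which every update is a reset or belongs to $H$. Its actions are unrestricted. Permutations act on the right.

A strategy for $F$ maps the past states and actions, together with the current action of $P$, to an action in $\Sigma_F$. It has no access to $S$ or to the memory of $P$.

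### Plays and outcomes.

In a round at state $v$ with memory $m$, let $S(o(v),m)=(a,m')$. Player $P$ plays $a$, and then $F$ chooses an action $b$. The next round starts at $\Delta(v,a,b)$ with memory $m'$. Two strategies thus determine an infinite play from $v_0$.

### Objectives.

Objectives are stated for $P$. The objective $Reach(T)$ asks for a visit to $T$, and $Safe(T)$ asks that the play stay in $T$. For $p:V\to\mathbb N$, the objective $Parity(p)$ asks that the least priority seen infinitely often be even.

The first two reduce to the third by making the target states, or the unsafe states, absorbing. We therefore prove upper bounds for parity only.

### Games.

A *game* $G$ is an arena with an objective. Player $F$ *wins against* a set $\mathcal S$ of strategies if it has one strategy whose play with every $S\in\mathcal S$ violates the objective. In $\mathrm{WIN}_F(k)$, the set $\mathcal S$ consists of all $k$-memory strategies. In $\mathrm{WIN}_F(H)$, it consists of all $H$-strategies.

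Throughout, $k\ge2$ and $H$ are fixed, and reductions run in polynomial time.

## 3 Partial-information player with nilpotent memory

We show that $\mathrm{WIN}_F(H)$ is NEXPTIME-complete when $H$ is nilpotent. Lemmas 2, 5 and 6 do not assume nilpotency and will be used again in Section 4.

### $\mathrm{WIN}_F(H)$ is in NEXPTIME.

Let $\mathcal S$ be the set of all $k$-memory strategies or of all $H$-strategies. Put
$$N=|\mathcal S|\le(k|\Sigma_P|)^{k|O|}.$$
For $w\in O^*$, let $\mu_w:\mathcal S\to M$ send each strategy to its memory after the observations $w$. Let $U$ be the number of distinct functions $\mu_w$. Clearly $U\le k^N$.

We use a knowledge construction in the style of [13]. A *position* is a triple $(v,K,\mu)$ with $\emptyset\ne K\subseteq\mathcal S$ and $\mu:K\to M$. Its priority is $p(v)$. The initial position is $(v_0,\mathcal S,\mu_\varepsilon)$.

Let $K_a$ be the set of those $S\in K$ that play $a$ on $(o(v),\mu(S))$. The action $a$ is *available* if $K_a\neq\emptyset$. An available action $a$ and a reply $b$ lead to $(\Delta(v,a,b),K_a,\mu')$, where $\mu'(S)$ is the updated memory of $S$. A position is *quiet* if exactly one action is available, and *splitting* otherwise.

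A *plan* for a position $x$ is one of the following:

1. a path from $x$ followed by a cycle whose least priority is odd, with all positions quiet;
2. a possibly empty path from $x$ through quiet positions to a splitting position $y$, together with, for each action available at $y$, a reply and a plan for the resulting position.

The recursion ends because $K$ shrinks at every splitting position.

**Lemma 2.** *Player $F$ wins against $\mathcal S$ if and only if the initial position has a plan. In that case there is a plan with at most $2N-1$ paths, each having at most $2|V|U$ moves, including its cycle if it has one.*

The proof is in Appendix A. It remains to bound $U$.

**Lemma 3.** *If $H$ is nilpotent and $\mathcal S$ is the set of $H$-strategies, then $U\le2^{\mathrm{poly}(|O|)}$.*

*Proof.* Let $r=|O|$, and let $c$ be the nilpotency class of $H$. A word $w=u_1\cdots u_\ell$ defines a map
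$$\widehat w:H^O\to H,\qquad (h_u)_{u\in O}\mapsto h_{u_1}\cdots h_{u_\ell}.$$
Under pointwise multiplication, these maps form a submonoid of a finite direct power of $H$, and hence a subgroup. This subgroup has $r$ generators, class at most $c$, and exponent dividing $|H|$.

The $i$th factor of its lower central series is abelian. It is generated by the images of the $r^i$ left-normed commutators of weight $i$ in the generators. So the number of maps $\widehat w$ is at most
$$E=|H|^{r+r^2+\dots+r^c}.$$

For a letter $u$ that occurs in $w$, let $w_u$ be the suffix after its last occurrence. The *signature* of $w$ consists of the list of occurring letters in order of last occurrence, the map $\widehat w$, and the maps $\widehat{w_u}$. There are at most $(r+1)^rE^{r+1}$ signatures.

We claim that the signature determines $\mu_w$. Fix an $H$-strategy $S$. Let $h_u$ be its update at $u$ if that update is in $H$, and the identity otherwise.

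If no letter of $w$ is a reset for $S$, then $\mu_w(S)=0\cdot\widehat w(h)$. Otherwise, the list identifies the reset letter $u$ that occurs last. Say that it resets the memory to $m$. All letters of $w_u$ act by elements of $H$, so $\mu_w(S)=m\cdot\widehat{w_u}(h)$. ∎

**Corollary 4.** *If $H$ is nilpotent, then $\mathrm{WIN}_F(H)$ is in NEXPTIME.*

*Proof.* Guess a plan within the bounds of Lemmas 2 and 3. It has exponentially many positions, each of exponential size. Its moves, available actions and cycle priorities can be checked in exponential time. ∎

### $\mathrm{WIN}_F(H)$ is NEXPTIME-hard.

In all our reductions, $\Sigma_P=\{\mathsf{go},\mathsf{acc},\mathsf{rej}\}\cup M$.

A *tester* over an alphabet $\Gamma$ is a map
$$\tau:\Gamma\times M\to\{\mathsf{go},\mathsf{acc},\mathsf{rej}\}\times M$$
whose updates are resets or elements of $H$. It reads a word starting with memory $0$. It *accepts* if its first action other than $\mathsf{go}$ is $\mathsf{acc}$, and it *rejects* if that action is $\mathsf{rej}$. When we describe a tester, unspecified actions are $\mathsf{go}$ and unspecified updates are the identity.

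Let $\Phi$ be a Boolean formula over atoms "$\tau(u,m)=(a,m')$". It *describes* a family $\mathcal T$ of testers if the tables $\Gamma\times M\to\Sigma_P\times M$ satisfying $\Phi$ are exactly the members of $\mathcal T$. The family is

- *passable* if some finite word is accepted by all its members;
- *blocking* if every infinite word is rejected by some member.

From $\Phi$ we build an arena $A_\Phi$. Its observations are the letters of $\Gamma$ and new symbols $\mathsf{set}_0,\dots,\mathsf{set}_{k-1},\mathsf{get}$. We put $\Sigma_F=\Gamma\cup\{\mathsf{audit}\}$.

The arena has an initial state $v_0$ with observation $\mathsf{set}_0$, and a state $q_u$ with observation $u$ for each $u\in\Gamma$. It also has audit states and two absorbing states $win_P$ and $win_F$. The private component of a state is its name, and all other pairs in $V^{public}\times V^{private}$ are unreachable. The transitions are as follows.

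1. At $v_0$, the action of $P$ is ignored. The action $u\in\Gamma$ of $F$ leads to $q_u$, and $\mathsf{audit}$ starts the audit.
2. At $q_u$, the action $\mathsf{acc}$ leads to $win_F$. After $\mathsf{go}$, the action of $F$ has the same effect as at $v_0$. Any other action of $P$ starts the audit.
3. The audit ignores the actions of $F$ and begins with a *calibration*. For each pair $(m',m)\in M^2$ in turn, it shows
$$\mathsf{set}_{m'},\ \mathsf{get},\ \mathsf{get},\ \mathsf{set}_m,\ \mathsf{get}.$$
Unless $P$ answers the three occurrences of $\mathsf{get}$ with $m',m',m$, the play moves to $win_F$.
4. The audit then evaluates $\Phi$. To evaluate an atom $\tau(u,m)=(a,m')$, it shows $\mathsf{set}_m,u,\mathsf{get}$. The atom counts as true exactly when the last two answers are $a,m'$. The play moves to $win_P$ if $\Phi$ is true, and to $win_F$ otherwise.

In step 4, negations are pushed to the atoms, and the formula is evaluated from left to right with short-circuiting. The next step then depends only on the location and value of the current atom. So the audit is acyclic and has $\mathcal O(|\Phi|)$ states.

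**Lemma 5.** *Let $\Phi$ describe $\mathcal T$.*

1. *If $\mathcal T$ is passable, then $F$ has a strategy in $A_\Phi$ that reaches $win_F$ against every $k$-memory strategy.*
2. *If $\mathcal T$ is blocking, then against every strategy of $F$ some $H$-strategy reaches $win_P$.*

The proof is in Appendix A. Give $P$ the objective $Reach(\{win_P\})$ or $Safe(V\setminus\{win_F\})$. On this arena, both are also parity objectives. In either game, a passable family gives a yes-instance of both $\mathrm{WIN}_F(H)$ and $\mathrm{WIN}_F(k)$. A blocking family gives a no-instance of both.

Next we make $F$ follow a program. A *generator* $\mathcal E$ is a nondeterministic Turing machine with no input and a work tape of $s$ binary cells, initially zero. The number $s$ is given in unary. Each transition may print one letter of an alphabet $\Lambda$ that contains a letter $\mathsf{end}$. The machine halts on printing $\mathsf{end}$, and such a run is *complete*. Other runs may get stuck or be infinite.

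Let $\mathcal T$ be a family of testers over $\Lambda$. The pair $(\mathcal E,\mathcal T)$ is

- *passable* if the output of some complete run is accepted by all members of $\mathcal T$;
- *blocking* if the output of every complete or infinite run is rejected by some member of $\mathcal T$.

**Lemma 6.** *From $\mathcal E$ and a formula describing $\mathcal T$, one can compute in polynomial time a formula describing a family $\mathcal T'$ with the following properties. If $(\mathcal E,\mathcal T)$ is passable, so is $\mathcal T'$. If $(\mathcal E,\mathcal T)$ is blocking, so is $\mathcal T'$.*

The proof is in Appendix A. The letters of $\mathcal T'$ are steps of $\mathcal E$, and additional testers, called *monitors*, each track one bit of its configuration.

**Lemma 7.** *For every $H$, the problem $\mathrm{WIN}_F(H)$ is NEXPTIME-hard for each of the three objectives.*

*Proof.* We reduce from oracle-3-satisfiability, which is NEXPTIME-complete [2, Section 4]. An instance is a Boolean formula $B(z,b_1,b_2,b_3,t_1,t_2,t_3)$. Here $z$ is a tuple of variables, each $b_j$ is a tuple of $n$ variables, and each $t_j$ is one variable. A *solution* is a function $f:\{0,1\}^n\to\{0,1\}$ such that
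$$B(z,b_1,b_2,b_3,f(b_1),f(b_2),f(b_3))$$
holds for all values of $z,b_1,b_2,b_3$. The question is whether a solution exists.

Let $\Lambda$ contain $\mathsf{open},\mathsf{close},\mathsf{end}$, and a letter $\langle X,d\rangle$ for each variable $X$ of $B$ and each bit $d$. For an assignment $\alpha$ to the variables, define a tester $\tau_\alpha$:

- $\mathsf{open}$ resets the memory to $1$;
- $\langle X,d\rangle$ resets it to $0$ if $\alpha(X)\ne d$;
- on $\mathsf{close}$, the tester plays $\mathsf{acc}$ if its memory is $1$;
- on $\mathsf{end}$, it plays $\mathsf{rej}$.

Let $\mathcal T=\{\tau_\alpha:\alpha\text{ falsifies }B\}$. A formula of polynomial size describes this family. It fixes the entries for $\mathsf{open},\mathsf{close},\mathsf{end}$. For each $X$, it allows the two possible patterns on $\langle X,0\rangle,\langle X,1\rangle$. Finally, it asserts $\neg B$, with each $X$ replaced by the atom $\tau(\langle X,1\rangle,1)=(\mathsf{go},1)$.

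The generator runs through all $x\in\{0,1\}^n$. For each $x$, it guesses a bit $f(x)$ and prints, for $j=1,2,3$,
$$\mathsf{open}\ \langle b_{j,1},x_1\rangle\cdots\langle b_{j,n},x_n\rangle\ \langle t_j,1-f(x)\rangle\ \mathsf{close}.$$
It then forgets this bit. After the last $x$ it prints $\mathsf{end}$. The generator has polynomial size and no infinite runs, and its complete runs correspond to the functions $f$.

The tester $\tau_\alpha$ reaches the $\mathsf{close}$ of this block with memory $1$ exactly when $\alpha(b_j)=x$ and $\alpha(t_j)\ne f(x)$. So it rejects the output if $\alpha(t_j)=f(\alpha(b_j))$ for all $j$, and accepts otherwise.

Thus all members of $\mathcal T$ accept if $f$ is a solution, and some member rejects if it is not. The pair is passable if $B$ has a solution and blocking otherwise. Lemmas 6 and 5 finish the reduction. ∎

## 4 Partial-information player with non-nilpotent memory

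### $\mathrm{WIN}_F$ is in EXPSPACE.

**Lemma 8.** *The problems $\mathrm{WIN}_F(k)$ and $\mathrm{WIN}_F(H)$ are in EXPSPACE.*

*Proof.* A position can be stored, and its successors computed, in space polynomial in $N+|G|$. By Savitch's theorem [15], reachability through quiet positions can be decided in such space too. This remains true if we restrict the priorities along the path.

To decide whether $x$ has a plan, enumerate the positions $y$ reachable from $x$ through quiet positions. If $y$ is quiet and has odd priority $d$, test whether it lies on a cycle of quiet positions of priority at least $d$. If $y$ is splitting, test recursively whether each available action has a reply leading to a position with a plan. A plan exists exactly when one of these tests succeeds.

The recursion has depth at most $N$. The total space is therefore polynomial in $N+|G|$, which is exponential in $|G|$. ∎

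### $\mathrm{WIN}_F$ is EXPSPACE-hard.

For $g,h\in H$, define
$$g_0=g,\qquad g_j=g_{j-1}^{-1}h^{-1}g_{j-1}h.$$
Zorn's theorem [14, Section 12.3] states that a finite group is nilpotent if this sequence reaches the identity for every pair $g,h$. Assume from now on in this section that $H$ is not nilpotent, and fix $g,h$ with $g_j\ne1$ for all $j$.

Given $n$, choose $m_*\in M$ with $m_*g_n\ne m_*$. We define a tester $\tau_{\beta,y}$ for each *bank* $\beta\in\{0,1\}$ and *address* $y\in\{0,1\}^n$. Every such tester resets to $m_*$ on a letter $\mathsf{init}$ and plays $\mathsf{acc}$ on $\mathsf{end}$.

Each remaining letter belongs to one bank and is ignored by the testers of the other bank. The letters of bank $\beta$ act on $\tau_{\beta,y}$ as follows:

- $\mathsf g_\beta^{\pm}$ applies $g^{\pm1}$;
- $\mathsf h_{\beta,j,d}^{\pm}$, for $1\le j\le n$ and $d\in\{0,1\}$, applies $h^{\pm1}$ if $y_j=d$, and the identity otherwise;
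- on $\mathsf{check}_\beta$, the tester plays $\mathsf{rej}$ unless its memory is $m_*$.

Call this family $\mathcal T_n$. It has a describing formula of size polynomial in $n$, namely a disjunction over $\beta$. Each disjunct fixes the entries that do not depend on $y$. For each $j$, it allows the two possible patterns on the four letters $\mathsf h^\pm_{\beta,j,d}$.

For a word $W$ of signed letters, let $W^{-1}$ be its reversal with all signs changed. For a bank $\beta$ and an address $x$, put
$$W_0=\mathsf g_\beta^+,\qquad W_j=W_{j-1}^{-1}\ \mathsf h^-_{\beta,j,x_j}\ W_{j-1}\ \mathsf h^+_{\beta,j,x_j},\qquad W_{\beta,x}=W_n.$$

**Lemma 9.** *The word $W_{\beta,x}^{\pm1}$ acts as $g_n^{\pm1}$ on $\tau_{\beta,x}$, and as the identity on every other member of $\mathcal T_n$. Given $\beta$ and $x$, it can be printed in space $\mathcal O(n)$.*

*Proof.* The other bank ignores the word. We show by induction that $W_j$ acts on $\tau_{\beta,y}$ as $g_j$ if $x$ and $y$ agree on their first $j$ bits, and as the identity otherwise. This is clear for $j=0$.

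The word $W_j$ acts as the commutator of the actions of $W_{j-1}$ and $\mathsf h^+_{\beta,j,x_j}$. If the first $j$ bits agree, these actions are $g_{j-1}$ and $h$. Otherwise at least one of them is the identity, and so is their commutator.

The recursion that prints the word has depth $n$. Each level stores a sign and the index of one of four factors. ∎

We can now write to a single tester, but a check concerns a whole bank. We therefore read the tape by guessing its contents, subtracting the guess, and checking that nothing remains.

**Lemma 10.** *If $H$ is not nilpotent, then $\mathrm{WIN}_F(H)$ and $\mathrm{WIN}_F(k)$ are EXPSPACE-hard for each of the three objectives.*

*Proof.* Let $n$ be given in unary. Let $\mathcal D$ be a deterministic machine that starts on a binary tape of $2^n$ zeros, stays on this tape, and halts after at least one step. Every EXPSPACE language reduces to acceptance by such machines, by building the input into the control.

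The generator stores the control state of $\mathcal D$, its head address, and a current bank $\beta$. It prints $\mathsf{init}$ and then repeats the following *sweep*.

1. For each address $x$ in order, guess the content $d_x$ of cell $x$. If the head is at $x$, let $d'_x$ be the symbol that $\mathcal D$ writes on reading $d_x$, and remember this transition. Otherwise let $d'_x=d_x$. Print $W_{\beta,x}^{-1}$ if $d_x=1$, and print $W_{1-\beta,x}$ if $d'_x=1$.
2. Print $\mathsf{check}_\beta$.
3. Update the control state and head address by the remembered transition, and switch banks. Get stuck if the head leaves the tape or the new state rejects. Otherwise, print $\mathsf{end}$ if the new state accepts.

The generator need not retain the guesses for earlier addresses. By Lemma 9, it has polynomial size.

Suppose that all guesses in earlier sweeps were correct, and let $e_y$ be the true content of cell $y$. We claim that at the start of the sweep, $\tau_{\beta,y}$ has memory $m_*g_n^{e_y}$ and $\tau_{1-\beta,y}$ has memory $m_*$. This holds after $\mathsf{init}$. If it holds at the start of a sweep, then by Lemma 9 the two memories after step 1 are
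$$m_*g_n^{\,e_y-d_y}\qquad\text{and}\qquad m_*g_n^{\,d'_y}.$$
Neither $g_n$ nor $g_n^{-1}$ fixes $m_*$. So $\tau_{\beta,y}$ rejects in step 2 exactly when $d_y\ne e_y$. If all guesses are correct, no tester rejects, and the claim holds for the next sweep.

If $\mathcal D$ accepts, the run with correct guesses is complete and all testers accept its output. The pair is then passable.

If $\mathcal D$ rejects, that run gets stuck. Every complete or infinite run therefore contains a wrong guess. It finishes the first sweep that contains one, and its output is rejected there. The pair is then blocking. Lemmas 6 and 5 finish the reduction. ∎

*Proof of Theorem 1.* Part 2 follows from Corollary 4 and Lemmas 7, 8 and 10.

Every map on a two-element set is a reset or a permutation. Hence $\mathrm{WIN}_F(2)$ is $\mathrm{WIN}_F(H)$ for the abelian group $H=\mathrm{Sym}(\{0,1\})$. For $k\ge3$, the group $\mathrm{Sym}(M)$ is not nilpotent, so Lemmas 8 and 10 apply. ∎

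## 5 Bounds on memory for the full-information player

A strategy of $F$ has *$\ell$ memory states* if it keeps one of $\ell$ values, and computes its action and next value from the current value, the current state and the current action of $P$.

**Theorem 11.** *Fix $k\ge2$, a group $H\le\mathrm{Sym}(M)$, and one of the three objective types.*

1. *If $F$ wins $G$ against all $H$-strategies, it can do so with $2^{2^{\mathrm{poly}(|G|)}}$ memory states. The same holds against all $k$-memory strategies. If $H$ is nilpotent, then $2^{\mathrm{poly}(|G|)}$ states suffice against $H$-strategies.*
2. *For every $n$ there is a game of size $\mathrm{poly}(n)$ that $F$ wins against all $k$-memory strategies, and in which winning against all $H$-strategies requires at least $L/\mathrm{poly}(n)$ memory states. Here $L=2^n$ if $H$ is nilpotent, and $L=2^{2^n}$ otherwise.*

*Proof.* For part 1, player $F$ stores its place in the plan of Lemma 2. This takes $\mathcal O(N|V|U)$ values. Now use $U\le k^N$, or Lemma 3 in the nilpotent case.

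For part 2 with nilpotent $H$, take a deterministic generator that counts to $2^n$ and prints $\mathsf{end}$, together with the empty family. Otherwise, take the pair from Lemma 10 for a machine of size $\mathrm{poly}(n)$ that uses $2^{\mathcal O(n)}$ cells, counts to $2^{2^n}$ and accepts.

In both cases the pair is passable, and the output of every infinite run is rejected. Moreover, every complete run whose output is not rejected has at least $L$ steps. Apply the construction of Lemma 6 and then build $A_\Phi$. Player $F$ wins this game by Lemma 5.

Let $\sigma$ win against all $H$-strategies. Let $w$ be the sequence of letters that $\sigma$ chooses before any audit when $P$ always plays $\mathsf{go}$. By the observation $(\ast)$ in the proof of Lemma 5, no tester rejects $w$, and all testers accept $w$ if it is finite.

The monitors accept only at a step that prints $\mathsf{end}$. If $w$ had no such step, it would be infinite. As no monitor rejects it, it would be an infinite run, and so another tester would reject it. Hence $w$ has such a step. The prefix ending at the first one is a complete run whose output is not rejected, so it has length at least $L$.

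While $P$ plays $\mathsf{go}$, the pair of arena state and memory of $\sigma$ evolves deterministically. No pair repeats before this step, since otherwise the step would never be reached. Thus $\ell|V|\ge L$, where $\ell$ is the number of memory states of $\sigma$. ∎

## 6 Conclusion

Together with the memoryless case of [11], Theorem 1 classifies $\mathrm{WIN}_F$ for every fixed memory size. The problem is complete for PSPACE with one state, for NEXPTIME with two, and for EXPSPACE with three or more. For opponents built from resets and a fixed permutation group, nilpotency determines both the complexity and the worst-case memory of the controller.

We have not classified opponents whose updates come from an arbitrary fixed transformation monoid. Lemma 2 gives a NEXPTIME algorithm whenever the number $U$ is singly exponential. We do not know whether every other monoid that contains the resets leads to EXPSPACE-hardness.

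## References

1. E. Asta and G. Avni. Playing against a partially-known opponent. arXiv:2611.36347, 2026.
2. L. Babai, L. Fortnow and C. Lund. Non-deterministic exponential time has two-prover interactive protocols. *Computational Complexity* 1:3–40, 1991.
3. D. A. Barrington. Width-3 permutation branching programs. Technical memo MIT-LCS-TM-293, 1985.
4. D. A. M. Barrington, H. Straubing and D. Thérien. Non-uniform automata over groups. *Information and Computation* 89:109–132, 1990.
5. A. Bulatov, M. Kozik, P. Mayr and M. Steindl. The subpower membership problem for semigroups. arXiv:1603.09333, 2016.
6. A. Delb, Ł. Orlikowski, H. Sinclair-Banks, D. A. Spenner and K. Węgrzycki. DFA primality is EXPSPACE-complete. arXiv:2612.06284, 2026.
7. G. Higman. The orders of relatively free groups. In *Proc. International Conference on the Theory of Groups (Canberra, 1965)*, 1967.
8. D. Kozen. Lower bounds for natural proof systems. In *FOCS*, 254–266, 1977.
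9. O. Kupferman, Y. Lustig, M. Y. Vardi and M. Yannakakis. Temporal synthesis for bounded systems and environments. In *STACS*, 615–626, 2011.
10. D. Lee and M. Yannakakis. Principles and methods of testing finite state machines: a survey. *Proceedings of the IEEE* 84:1090–1123, 1996.
11. D. Raju, R. Ehlers and U. Topcu. Playing against opponents with limited memory. arXiv:2002.07274, 2020.
12. D. Raju, R. Ehlers and U. Topcu. Adapting to the behavior of environments with bounded memory. arXiv:2109.08316, 2021.
13. J. H. Reif. The complexity of two-player games of incomplete information. *Journal of Computer and System Sciences* 29:274–301, 1984.
14. D. J. S. Robinson. *A Course in the Theory of Groups*. Second edition, Springer, 1996.
15. W. J. Savitch. Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences* 4:177–192, 1970.

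## A Proofs

**Proof of Lemma 2.** Consider a history in which the observations $w$ have been processed. The corresponding position is $(v,K,\mu_w|_K)$, where $K$ is the set of strategies in $\mathcal S$ consistent with the actions of $P$ so far.

Every play against a member of $\mathcal S$ is therefore a play on positions. Conversely, along an infinite play on positions, the sets $K$ are finite, nonempty and decreasing. Some strategy lies in all of them and produces the whole play. So $F$ wins against $\mathcal S$ exactly when it wins the game on positions.

A plan gives a winning strategy. Player $P$ has no choice at quiet positions, so $F$ can follow the path. It then repeats the odd cycle forever, or passes to the plan for the action that $P$ chooses.

For the converse, suppose that $F$ wins from a reachable position $x=(v,K,\mu)$. We use induction on $|K|$. Follow a winning strategy for as long as the positions are quiet. The set $K$ does not change meanwhile, and at most $|V|U$ reachable positions have this set. There are two cases.

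1. The play reaches a splitting position $y$. For every available action, the strategy has a reply leading to a winning position with a smaller set. These positions have plans by induction. Combine them with a shortest path from $x$ to $y$ through quiet positions.
2. The play stays quiet forever. Its least recurring priority $d$ is odd. Some position $y$ of priority $d$ recurs, so $y$ lies on a cycle of quiet positions of priority at least $d$. Take a shortest quiet path to $y$ and a shortest such cycle.

In both cases the path has at most $2|V|U$ moves.

The paths of a plan are the nodes of a tree. Each inner node has at least two children, and their nonempty sets $K_a$ partition its set $K$. So there are at most $N$ leaves and at most $2N-1$ nodes. ∎

**Proof of Lemma 5.** *Part 1.* We first show that calibration determines how a $k$-memory strategy $S$ treats the new observations. Suppose that $S$ passes it, starting from any memory value.

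Every element of $M$ occurs as an answer to $\mathsf{get}$, and $S$ has only $k$ memory values. So its answer to $\mathsf{get}$ is a bijective function from its memory to $M$. Rename the memory values so that this function is the identity.

In the block for $(m',m)$, the memory is $m'$ at both the first and the second $\mathsf{get}$. So the update at $\mathsf{get}$ fixes $m'$, and the memory is still $m'$ when $\mathsf{set}_m$ is shown. The last answer shows that $\mathsf{set}_m$ maps $m'$ to $m$. As this holds for all pairs, $\mathsf{set}_m$ is the reset to $m$. Consequently, step 4 evaluates $\Phi$ on the true renamed table of $S$ restricted to $\Gamma$.

Now let $w$ be accepted by all members of $\mathcal T$. Player $F$ plays the letters of $w$ and then $\mathsf{audit}$. The play reaches one of the two absorbing states.

Suppose that it reaches $win_P$. Then $S$ passed the audit, so its renamed restriction to $\Gamma$ is some $\tau\in\mathcal T$. The first observation of the play was $\mathsf{set}_0$, so $S$ began reading $w$ with renamed memory $0$. Since $\tau$ accepts $w$, the first action of $S$ on $w$ other than $\mathsf{go}$ was $\mathsf{acc}$. This led to $win_F$ before any audit, a contradiction.

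*Part 2.* Extend each $\tau\in\mathcal T$ to an $H$-strategy $S_\tau$ by
$$S_\tau(\mathsf{set}_m,m')=(\mathsf{go},m),\qquad S_\tau(\mathsf{get},m')=(m',m').$$
This strategy passes the audit from every memory value.

Fix a strategy $\sigma$ of $F$. Let $w$ be the finite or infinite sequence of letters that $\sigma$ chooses before any audit when $P$ always plays $\mathsf{go}$. The play of $\sigma$ against $S_\tau$ agrees with this play until $\tau$ accepts, $\tau$ rejects, or $F$ calls the audit. Hence:

$(\ast)$ If $\tau$ rejects $w$, or if $w$ is finite and $\tau$ does not accept it, then $S_\tau$ reaches $win_P$ against $\sigma$.

Let $\mathcal T$ be blocking. If $w$ is infinite, some member rejects it. If $w$ is finite, extend it to an infinite word. Some member rejects the extension, and so does not accept $w$. In both cases $(\ast)$ applies. ∎

**Proof of Lemma 6.** We may assume that each letter of $\Lambda$ is printed by some transition, by adding transitions from an unreachable control state. Let $\Gamma$ consist of the pairs $(t,i)$, where $t$ is a transition of $\mathcal E$ and $i$ is a cell at which $t$ does not move the head off the tape.

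Describe a configuration by Boolean variables. There is one for the content of each cell, and one indicator for each pair of a control state and a head position.

The letter $(t,i)$ has two *guards*. The indicator for the source state of $t$ at position $i$ must be true, and cell $i$ must hold the symbol read by $t$. The step is executable exactly when both guards hold. Executing it assigns constants to at most three variables: the cell, the old indicator and the new indicator. If the two indicators coincide, the value assigned is true.

The family $\mathcal T'$ has two kinds of members.

- **Monitors.** There is one for each variable $X$. Memory $0$ represents the initial value of $X$, and memory $1$ represents the other value. On $(t,i)$, the monitor plays $\mathsf{rej}$ if its value violates a guard on $X$. Otherwise it plays $\mathsf{acc}$ if $t$ prints $\mathsf{end}$, and $\mathsf{go}$ if not. Its update is the appropriate reset if the step assigns $X$, and the identity otherwise. At the unreachable memory values above $1$, it plays $\mathsf{go}$.
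- **Lifts.** There is one for each $\tau\in\mathcal T$. On $(t,i)$, it acts as $\tau$ does on the letter printed by $t$. If $t$ prints nothing, it plays $\mathsf{go}$ and keeps its memory.

All updates are resets or elements of $H$. The polynomially many monitors can be listed in a formula. The lifts are described by three conditions: steps that print nothing are ignored, steps that print the same letter have equal entries, and the formula for $\mathcal T$ holds on one representative step per letter. The disjunction of the two descriptions has polynomial size.

Along a run of $\mathcal E$, the monitors hold the current configuration and do not reject. They all accept when the run prints $\mathsf{end}$. If a run that is not yet complete is followed by a step that is not executable, the monitor of a violated guard rejects.

If the pair is passable, the witnessing complete run is accepted by all monitors and all lifts. So $\mathcal T'$ is passable.

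Suppose that the pair is blocking, and let $w\in\Gamma^\omega$. If $w$ is an infinite run or begins with a complete run, some $\tau\in\mathcal T$ rejects the output, and its lift rejects $w$. Otherwise $w$ contains a first step that is not executable, before any complete run, and a monitor rejects there. So $\mathcal T'$ is blocking. ∎
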